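# Stochastic finite-difference schemes for nondifferentiable convex and quasiconvex optimization: exact conditions for convergence of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the iterates of the projected two-point finite-difference scheme converge if the minimizer is not unique. Let $\rho_k$ be the steps and $\alpha_k\downarrow0$ the difference radii. Known results assume the Kiefer–Wolfowitz condition $\sum\rho_k\alpha_k<\infty$. We prove that for convex Lipschitz functions, under the usual variance and step conditions, it can be replaced by
$$\sup_k\ \alpha_k(\rho_1+\dots+\rho_k)<\infty .$$
In dimension at least three this condition is also necessary, even for one fixed maximum of two linear functions. For maxima of smooth quasiconvex functions with nonvanishing gradients, the Kiefer–Wolfowitz condition itself is necessary and sufficient.

Steps and radii of order $k^{-1/2}$ fall between the two criteria. With suitable batches and step constant, they give both almost sure convergence of the iterates and the last-iterate rate $O(1/\sqrt k)$ for convex functions. For quasiconvex functions they can produce almost sure divergence, even when function values are exact.

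**Keywords:** finite-difference scheme, convex function, quasiconvex function, smoothing, almost sure convergence

**Mathematics Subject Classification:** 90C15, 90C25, 90C26, 62L20.

## Introduction. Steps and radii in finite-difference schemes

Finite-difference stochastic approximation goes back to Kiefer and Wolfowitz [1], who required the products of the steps and the radii to be summable. Blum [2] removed this requirement for functions of one variable with a unique extremum. Randomized differences for nonsmooth functions were developed in [3, 4]. For nonsmooth convex functions with an arbitrary set of minimizers, Rando, Molinari, Villa and Rosasco [5, Theorem 1] proved almost sure convergence of the iterates, assuming square-summable steps and the Kiefer–Wolfowitz condition. This is the closest earlier result known to us.

Khachatryan [6] studied batch two-point schemes for quasiconvex functions; see also [7]. In Theorems 2.1 and 2.2 of [6], the step and the radius both equal $k^{-1/2}$, and the conclusions concern the best function value. Convergence of the iterates to one of possibly many minimizers is obtained in Theorems 4.1 and 5.1 of [6], for two other schedules. Both satisfy the Kiefer–Wolfowitz condition. This raises the question answered here: *which relation between steps and radii is actually needed, and is it the same for convex and quasiconvex functions?*

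Summability conditions of a similar kind are used for nonautonomous gradient flows [8] and for deterministic smoothing methods [9]. Divergent sequences of variable-smoothing splitting methods, for objectives not assumed convex, are given in [10].

We use the following notation:

- $(x,y)$ is the scalar product in $\mathbb R^n$, and $x_1,\dots,x_n$ are the coordinates of $x$;
- $\Pi_M$ is the projection onto $M$, and $B_1(0)$ is the closed unit ball;
- $f'$ is the gradient, $\partial f$ is the Clarke subdifferential [11], and $a_+=\max\{a,0\}$;
- $\mathcal F_k$ is the $\sigma$-algebra generated by all randomness preceding iteration $k$.

Consider the problem
$$f(x)\to\min,\qquad x\in M,\tag{0.1}$$
with optimal value $f^*$ and set of minimizers $M^*$. We always assume:

- i) $M\subset\mathbb R^n$ is nonempty, convex and compact, and $f$ is $L$-Lipschitz on an open convex set $D\supset M+B_1(0)$.
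- ii) A query at $x$ returns $\tilde f(x)=f(x)+\xi$. Given the past and the query, $\xi$ has mean zero and second moment at most $\sigma^2$. The case $\sigma=0$ is allowed.

The batch scheme of [6, formula (0.4)] starts at $x^1\in M$. At iteration $k$ it draws independent uniform vectors $u_{k,1},\dots,u_{k,m_k}$ on the unit sphere and sets
$$g^k=\frac{n}{2\alpha_km_k}\sum_{i=1}^{m_k}\big(\tilde f(x^k+\alpha_ku_{k,i})-\tilde f(x^k-\alpha_ku_{k,i})\big)u_{k,i},\qquad x^{k+1}=\Pi_M(x^k-\rho_kg^k).\tag{0.2}$$
The differences are always taken of $f$ itself, also when $f$ is a maximum of several functions. The parameters are deterministic, and we consider three conditions on them:

- iii) $\rho_k>0$, $\ t_k:=\rho_1+\dots+\rho_k\to\infty$, $\ 1\ge\alpha_1\ge\alpha_2\ge\dots>0$, and $\alpha_k\to0$.
- iv) $\sum_k\rho_k^2v_k<\infty$, where $v_k=n^2(L^2+\sigma^2\alpha_k^{-2})/m_k$.
- v) $\sum_{k\in J}\rho_k^2<\infty$, where $J=\{k:\sqrt n\,L\rho_k>\alpha_k\}$.

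Condition v) follows from iv) if the batches are bounded. It also holds if $\rho_k\le\alpha_k/(\sqrt nL)$ for large $k$. Conditions iii) and v) imply $\rho_k\to0$.

Let $w$ be uniform in $B_1(0)$, and put $f(x,\alpha)=\mathbb E f(x+\alpha w)$ for $x\in M$ and $0\le\alpha\le1$. The following properties are standard (see [12, 13]).

1) $f(x,0)=f(x)$ and $|f(x,\alpha)-f(x,\alpha')|\le L|\alpha-\alpha'|$.

2) For $\alpha>0$, the gradient in $x$ is $f'(x,\alpha)=\mathbb Ef'(x+\alpha w)$. It has norm at most $L$ and is Lipschitz with constant $\sqrt nL/\alpha$. Indeed, let $\omega_n$ be the volume of $B_1(0)$. Two balls of radius $\alpha$ with centers at distance $h$ have symmetric difference of volume at most $2\omega_{n-1}\alpha^{n-1}h$, and $2\omega_{n-1}/\omega_n\le\sqrt n$.

3) With $G^k=f'(x^k,\alpha_k)$ and $\zeta^k=g^k-G^k$, we have $\mathbb E[\zeta^k\mid\mathcal F_k]=0$ and $\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k]\le v_k$.

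4) If $f$ is convex, then $f(x,\alpha)$ is *jointly* convex in $(x,\alpha)$. By symmetry of $w$, it is also nondecreasing in $\alpha$.

We compare the conditions
$$\sum_k\rho_k\alpha_k<\infty,\tag{0.3}$$
$$\sup_k\alpha_kt_k<\infty.\tag{0.4}$$
The first implies the second, since $\alpha_kt_k\le\sum_{j\le k}\rho_j\alpha_j$. In Sections 2 and 3 we show that (0.4) is the exact condition for convex functions. In Section 4 we show that (0.3) is the exact condition for the quasiconvex functions of [6]. Section 5 proves that iv) is necessary and collects the criteria.

The main tool is a Lyapunov function in which the smoothing errors cancel, so they need not be summable. Its comparison point mixes a minimizer with past iterates, an idea used for last-iterate bounds in [14]. Here the mixing takes place in the pair $(x,\alpha)$. We then subtract the Lyapunov functions of two minimizers, as in the proofs of point convergence of Nesterov's method [15, 16]. The feasible sets in our examples are in the spirit of the convex counterexamples of [17, 18].

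## 1 Auxiliary information about one step of the scheme

**Lemma 1.1** (see [19]). *Let $X_k,Y_k\ge0$ be adapted and integrable, and let $\delta_k\ge0$ be summable numbers. If $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+\delta_k$, then almost surely $X_k$ has a finite limit and $\sum Y_k<\infty$.*

Put $\Delta^k=x^{k+1}-x^k$, $\ \bar x^k=\Pi_M(x^k-\rho_kG^k)$, and
$$r_k(y)=2\rho_k^2\|\zeta^k\|^2-2\rho_k(\zeta^k,\bar x^k-y).$$
Let $\beta_k=4L^2\rho_k^2$ for $k\in J$, and $\beta_k=0$ otherwise.

**Proposition 1.1.** *For every $y\in M$,*
$$\|x^{k+1}-y\|^2+\|\Delta^k\|^2+2\rho_k(G^k,x^{k+1}-y)\le\|x^k-y\|^2+r_k(y).\tag{1.1}$$
*If $f$ is convex, then also*
$$\|x^{k+1}-y\|^2+2\rho_k\big(f(x^{k+1},\alpha_k)-f(y,\alpha_k)\big)\le\|x^k-y\|^2+r_k(y)+\beta_k.\tag{1.2}$$
*For $\mathcal F_k$-measurable $y\in M$ we have $\mathbb E[r_k(y)\mid\mathcal F_k]\le2\rho_k^2v_k$. Under iv), almost surely $\sum r_k(y)$ converges uniformly in $y\in M$.*

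P r o o f. The projection inequality $(x^k-\rho_kg^k-x^{k+1},\,y-x^{k+1})\le0$ is equivalent to
$$\|x^{k+1}-y\|^2+\|\Delta^k\|^2+2\rho_k(g^k,x^{k+1}-y)\le\|x^k-y\|^2.$$
Since $\|x^{k+1}-\bar x^k\|\le\rho_k\|\zeta^k\|$, we have $-2\rho_k(\zeta^k,x^{k+1}-y)\le r_k(y)$. This gives (1.1).

Let $R=f(x^{k+1},\alpha_k)-f(x^k,\alpha_k)-(G^k,\Delta^k)$. For convex $f$,
$$(G^k,x^{k+1}-y)\ge f(x^{k+1},\alpha_k)-f(y,\alpha_k)-R.$$
By property 2),
$$R\le\frac{\sqrt nL}{2\alpha_k}\|\Delta^k\|^2\qquad\text{and}\qquad R\le2L\|\Delta^k\|.$$
Using the first bound for $k\notin J$ and the second for $k\in J$, we get $2\rho_kR-\|\Delta^k\|^2\le\beta_k$. This gives (1.2).

The bound on the conditional mean follows from property 3), because $\bar x^k$ is $\mathcal F_k$-measurable. Under iv), the partial sums of $\sum\rho_k\zeta^k$ and $\sum\rho_k(\zeta^k,\bar x^k)$ are martingales with bounded second moments, and $\sum\rho_k^2\|\zeta^k\|^2$ has finite mean. All three series converge almost surely, which proves the last assertion. □

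In the convex case, the iterates approach the *set* of minimizers however slowly the radii decrease.

**Proposition 1.2.** *If $f$ is convex and iii)–v) hold, then $\operatorname{dist}(x^k,M^*)\to0$ almost surely.*

P r o o f. Fix an outcome for which $\sum r_k$ converges uniformly, and fix $\eta>0$. There is $c>0$ such that $f(x)\ge f^*+c$ whenever $x\in M$ and $\operatorname{dist}(x,M^*)\ge\eta$.

Let $k$ be so large that $L\alpha_k\le c/2$. If $\operatorname{dist}(x^{k+1},M^*)\ge\eta$, then (1.2) and properties 1), 4) give
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-c\rho_k+r_k(z)+\beta_k\qquad\forall z\in M^*.\tag{1.3}$$
Since $\sum\rho_k=\infty$, infinitely many indices $p$ satisfy $\operatorname{dist}(x^p,M^*)<\eta$.

For a large $q$ with $\operatorname{dist}(x^q,M^*)\ge\eta$, take the last such $p<q$. Sum (1.3) over $p\le k<q$ with $z=\Pi_{M^*}(x^p)$. Since $p\to\infty$ with $q$, we obtain $\operatorname{dist}(x^q,M^*)^2\le\eta^2+o(1)$. As $\eta$ is arbitrary, the claim follows. □

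## 2 Convergence of the iterates for convex functions

**Theorem 2.1.** *Let $f$ be convex, and let iii)–v) and (0.4) hold. Then $x^k$ converges almost surely to a random point of $M^*$.*

P r o o f. Assume $f^*=0$. Put
$$C=\sup_k\alpha_kt_k,\qquad c=2C+2,\qquad T_k=c+t_{k-1},\qquad A_k=\frac c{T_k}\in(0,1],$$
where $t_0=0$. Choose $k_0$ so that $c\alpha_k\le1$ and $\rho_k\le1$ for $k\ge k_0$. We consider only these $k$. Then $\alpha_kT_k\le1+C=c/2$, so $\alpha_k\le A_k/2$. Define
$$\mu_k=\frac{\alpha_k}{A_k-\alpha_k}\in(0,1],\qquad\theta_k=\frac{\rho_k(1+\mu_k)}{T_{k+1}}.$$
These numbers satisfy
$$\mu_kA_k=(1+\mu_k)\alpha_k,\qquad(1-\theta_k)T_{k+1}=T_k-\rho_k\mu_k>0.\tag{2.1}$$
Hence $0<\theta_k<1$ and $T_{k+1}\big((1-\theta_k)A_k+\theta_k\alpha_k\big)=T_kA_k=c$. That is,
$$A_{k+1}=(1-\theta_k)A_k+\theta_k\alpha_k.\tag{2.2}$$

We average the iterates with the same weights:
$$P^{k_0}=x^{k_0},\qquad P^{k+1}=(1-\theta_k)P^k+\theta_kx^{k+1}.$$
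The points $P^k\in M$ are adapted and are used only in the proof. Set
$$S_k=\mu_k\|x^k-P^k\|^2+2T_kf(P^k,A_k)\ge0.$$
We claim that for every $z\in M^*$,
$$\mathbb E\big[\|x^{k+1}-z\|^2+S_{k+1}\mid\mathcal F_k\big]\le\|x^k-z\|^2+S_k+4\rho_k^2v_k+2\beta_k.\tag{2.3}$$

Take $y=(z+\mu_kP^k)/(1+\mu_k)\in M$. By (2.1),
$$(y,\alpha_k)=\frac1{1+\mu_k}(z,0)+\frac{\mu_k}{1+\mu_k}(P^k,A_k)$$
as points of $M\times[0,1]$. Joint convexity and $f(z,0)=0$ give
$$(1+\mu_k)f(y,\alpha_k)\le\mu_kf(P^k,A_k).$$
Moreover, $(1+\mu_k)\|x-y\|^2$ differs from $\|x-z\|^2+\mu_k\|x-P^k\|^2$ by a quantity independent of $x$. Multiplying (1.2) by $1+\mu_k$, we therefore obtain
$$\begin{aligned}&\|x^{k+1}-z\|^2+\mu_k\|x^{k+1}-P^k\|^2+2\rho_k(1+\mu_k)f(x^{k+1},\alpha_k)\\&\qquad\le\|x^k-z\|^2+\mu_k\|x^k-P^k\|^2+2\rho_k\mu_kf(P^k,A_k)+(1+\mu_k)\big(r_k(y)+\beta_k\big).\end{aligned}\tag{2.4}$$

A second use of joint convexity, with (2.1) and (2.2), gives
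$$2T_{k+1}f(P^{k+1},A_{k+1})\le2(T_k-\rho_k\mu_k)f(P^k,A_k)+2\rho_k(1+\mu_k)f(x^{k+1},\alpha_k).\tag{2.5}$$

Finally, $A_{k+1}-\alpha_k=(1-\theta_k)(A_k-\alpha_k)>0$ and $\alpha_{k+1}\le\alpha_k$, so
$$\mu_{k+1}\le\frac{\alpha_k}{A_{k+1}-\alpha_k}=\frac{\mu_k}{1-\theta_k}.$$
Since $x^{k+1}-P^{k+1}=(1-\theta_k)(x^{k+1}-P^k)$, it follows that
$$\mu_{k+1}\|x^{k+1}-P^{k+1}\|^2\le\mu_k\|x^{k+1}-P^k\|^2.\tag{2.6}$$
Adding (2.4)–(2.6) and taking conditional expectations proves (2.3).

Choose $z^0,\dots,z^d\in M^*$ with the same affine hull as $M^*$. By Lemma 1.1, almost surely each sequence $\|x^k-z^j\|^2+S_k$ converges. The term $S_k$ does not depend on $j$. Subtracting, we find that $(x^k,z^j-z^0)$ converges for every $j$.

Let $x'$ and $x''$ be cluster points of $x^k$. Their difference is orthogonal to every $z^j-z^0$. By Proposition 1.2 both lie in $M^*$, so their difference is also in the span of these vectors. Hence $x'=x''$. □

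**Corollary 2.1.** *Let $f$ be convex, and take*
$$\alpha_k=k^{-1/2},\qquad\rho_k=\kappa k^{-1/2},\qquad0<\kappa\le\frac1{\sqrt nL},$$
*with $m_k=k$ if $\sigma=0$ and $m_k=k^2$ if $\sigma>0$. Then $x^k$ converges almost surely to a minimizer, and*
$$\mathbb Ef(x^N)-f^*=O(1/\sqrt N).$$

P r o o f. Here $J=\varnothing$, $v_k=O(1/k)$ and $\alpha_kt_k\le2\kappa$, so Theorem 2.1 applies.

Let $b_k=\mathbb Ef(x^{k+1},\alpha_k)-f^*$. Summing (1.2) with $y\in M^*$ gives
$$\sum_{N/2\le k\le N}2\rho_kb_k\le\operatorname{diam}(M)^2+\sum_{N/2\le k\le N}(2L\rho_k\alpha_k+2\rho_k^2v_k)=O(1).$$
Thus $b_k=O(N^{-1/2})$ for some $k\in[N/2,N]$.

Taking $y=x^k$ in (1.2) and using property 4), we get $b_k\le b_{k-1}+\rho_kv_k$. Since $\sum_{k\ge N/2}\rho_kv_k=O(N^{-1/2})$, we conclude that $\mathbb Ef(x^{N+1})-f^*\le b_N=O(N^{-1/2})$. □

R e m a r k 2.1. The proof of Theorem 2.1 applies to any jointly convex function $F$ on $M\times[0,1]$ such that $|F(x,\alpha)-f(x)|=O(\alpha)$ uniformly and the gradient in $x$ is bounded and $K/\alpha$-Lipschitz. One uses exact gradients of $F$, or unbiased estimates with variances $v_k$ as in iv), and replaces $\sqrt nL$ by $K$ in v). Then $S_k$ is bounded below because $T_kA_k=c$, which suffices for Lemma 1.1. Examples are the Moreau envelope of a Lipschitz convex function, and $\alpha\ln\sum_i e^{f_i(x)/\alpha}$ for finitely many convex $f_i$ with Lipschitz gradients.

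## 3 Necessity of the condition for convex functions

In this section and the next, points of $\mathbb R^3$ are regarded as points of $\mathbb R^n$, $n\ge3$, by appending zeros. Put
$$\varepsilon_i=2^{-i-1},\qquad d_i(x)=1-(-1)^ix_1,\qquad i\ge1.$$
Our feasible sets lie in $\{|x_1|\le1\}$, where $0\le d_i\le2$.

**Lemma 3.1.** *Let $M\subset\{|x_1|\le1\}$. If $\mathbb E\,d_i(x^{k_i})\to0$ for some deterministic indices $k_i\to\infty$, then*
$$\limsup_k x_1^k=1\quad\text{and}\quad\liminf_kx_1^k=-1\qquad\text{almost surely}.\tag{3.1}$$

P r o o f. Apply Fatou's lemma separately to even and odd $i$. □

**Lemma 3.2.** *Suppose that iii) holds and (0.4) fails. Then for every $q\in(0,1)$,*
$$\limsup_{a\downarrow0}\ a\sum_{k:\ qa<\alpha_k\le a}\rho_k=\infty.$$

P r o o f. Let $R_j$ be the finite sum of the $\rho_k$ with $q^{j+1}<\alpha_k\le q^j$. If the assertion fails, then $R_j\le Cq^{-j}$ for some $C$ and all $j\ge0$. For $\alpha_k\in(q^{j+1},q^j]$, monotonicity of the radii gives
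$$\alpha_kt_k\le q^j(R_0+\dots+R_j)\le C/(1-q).$$
This is (0.4), a contradiction. □

**Theorem 3.1.** *Let $n\ge3$ and*
$$f(x)=\frac L3\max\{x_3+x_2,\ x_3-2x_2\}.$$
*Suppose that iii)–v) hold and (0.4) fails. Then there is a convex compact set $M$ such that (3.1) holds for every initial point and every oracle satisfying ii).*

P r o o f. The function $f$ is convex and $L$-Lipschitz, and
$$f(x,\alpha)=\frac L3\big(x_3+\alpha H(x_2/\alpha)\big),\qquad H(s)=\mathbb E\max\{s+w_2,\,-2(s+w_2)\}.$$
The function $H$ is convex, with $H'(s)=1-3P(w_2<-s)$. On $[0,1]$ this derivative increases strictly and continuously from $-1/2$ to $1$. Define $s_i\in(0,1)$ by $H'(s_i)=-\varepsilon_i$. Then $s_i\ge s_1>0$.

By Lemma 3.2, we can choose successively $a_i\in(0,1]$ such that
$$h_i=s_ia_i,\qquad K_i=\{k:(1-\varepsilon_i^2)a_i<\alpha_k\le a_i\}$$
satisfy
$$h_{i+1}\le h_i/4,\qquad\varepsilon_ia_i\sum_{k\in K_i}\rho_k\ge i.\tag{3.2}$$
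Each $K_i$ is a finite interval of integers, and $\min K_i\to\infty$. Let $M$ be the closed convex hull of the points
$$p^i=\big((-1)^i,\ h_i,\ \varepsilon_ih_i/2\big),\qquad i\ge1.$$

Consider $\ell_i(x)=x_3-\varepsilon_ix_2$. We have
$$\ell_i(p^i)=-\frac{\varepsilon_ih_i}2,\qquad\ell_i(p^j)\ge0\ \ (j<i),\qquad\ell_i(p^j)\ge-\frac{\varepsilon_ih_i}4\ \ (j>i).$$
Therefore the affine inequality $\ell_i(x)-\ell_i(p^i)\ge\varepsilon_ih_id_i(x)/8$ holds at every $p^j$, and hence on $M$. The tangent inequality $H(s)\ge H(s_i)-\varepsilon_i(s-s_i)$ now gives
$$f(x,a_i)-f(p^i,a_i)\ge\frac L3\big(\ell_i(x)-\ell_i(p^i)\big)\ge\frac{Ls_1\varepsilon_ia_i}{24}\,d_i(x)\qquad\forall x\in M.$$
For $k\in K_i$ we have $|\alpha_k-a_i|\le\varepsilon_i^2a_i$. By property 1),
$$f(x,\alpha_k)-f(p^i,\alpha_k)\ge L\varepsilon_ia_i\Big(\frac{s_1}{24}d_i(x)-2\varepsilon_i\Big).$$

Substitute this in (1.2) with $y=p^i$, take expectations, and sum over $K_i$:
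$$2L\varepsilon_ia_i\sum_{k\in K_i}\rho_k\Big(\frac{s_1}{24}\mathbb E\,d_i(x^{k+1})-2\varepsilon_i\Big)\le\operatorname{diam}(M)^2+\sum_{k=1}^\infty(2\rho_k^2v_k+\beta_k).$$
The right side is finite and independent of $i$. By (3.2), $\min_{k\in K_i}\mathbb E\,d_i(x^{k+1})\to0$, and Lemma 3.1 applies. □

## 4 The case of a quasiconvex function

**Definition 4.1.** Problem (0.1) is a *nondegenerate quasiconvex problem* if $f=\max_{1\le i\le r}f_i$, where each $f_i$ is quasiconvex and $L$-Lipschitz on $D$, and $0\notin\partial f_i(x)$ for all $x\in M$.

This covers the nondegeneracy hypotheses of both Theorem 2.1 and Theorem 2.2 of [6]. Sufficiency of (0.3) follows from the usual argument together with the idea of [6, Corollary 1.1]. The main point of this section is its necessity.

**Theorem 4.1.** *Let iii)–v) and (0.3) hold. Then for every nondegenerate quasiconvex problem, $x^k$ converges almost surely to a random point of $M^*$.*

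P r o o f. Conditions v) and (0.3) imply $\sum\rho_k^2<\infty$. By compactness and upper semicontinuity of $\partial f_i$, there is $\gamma>0$ such that all subgradients of all $f_i$ have norm at least $\gamma$ in a neighborhood of $M$.

Fix $z\in M^*$. Let $q^i$ be the unit vector opposite to the element of least norm in $\partial f_i(z)$. The Clarke derivative of $f_i$ at $z$ along $q^i$ is at most $-\gamma$. Hence, for all small $\alpha$, the points $z^i=z+(2L\alpha/\gamma)q^i$ satisfy
$$f_i(z^i)\le f^*-L\alpha,\qquad\|z^i-z\|\le1/2.$$

For $x\in M$ put $\tau(x)=\min\{(f(x)-f^*)/L,\ 1/2\}$. At almost every $y$ with $\|y-x\|\le\alpha$, the function $f$ and all $f_i$ are differentiable. Choose $i$ with $f_i(y)=f(y)$. Then $g:=f'(y)=f_i'(y)$, and $\gamma\le\|g\|\le L$ for small $\alpha$.

The point $p=z^i+\tau(x)g/\|g\|$ lies in $D$, and
$$f_i(p)\le f(x)-L\alpha\le f_i(y).$$
By quasiconvexity, $(g,y-p)\ge0$. Consequently
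$$(g,x-z)\ge\gamma\tau(x)-C\alpha,\qquad C=L(1+2L/\gamma).$$
Averaging over $y$ gives the same bound for $(f'(x,\alpha),x-z)$. Since the projection is nonexpansive, for large $k$ we get
$$\mathbb E[\|x^{k+1}-z\|^2\mid\mathcal F_k]\le\|x^k-z\|^2-2\gamma\rho_k\tau(x^k)+2C\rho_k\alpha_k+\rho_k^2(L^2+v_k).$$

Apply Lemma 1.1 for $z$ in a countable dense subset of $M^*$. Almost surely, $\|x^k-z\|$ converges for all these $z$, and by density for all $z\in M^*$. Also $\sum\rho_k\tau(x^k)<\infty$, so $x^k$ has a cluster point in $M^*$. The distance to that point converges, and its limit must be zero. □

**Theorem 4.2.** *Let $n\ge3$ and*
$$f(x)=L\max\Big\{\frac{x_3}8,\ \frac{x_3}{4+x_2}\Big\},\qquad x_2>-4.$$
*Suppose that iii) and iv) hold, $\rho_k\to0$, and (0.3) fails. Then there is a convex compact set $M\subset[-1,1]\times[0,1/4]^2$ such that (0.1) is a nondegenerate quasiconvex problem and (3.1) holds for every initial point and every oracle satisfying ii).*

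P r o o f. Put $h_1=1/4$. Given $h_{i-1}$, choose a finite interval of integers $K_i\subset[i,\infty)$ such that
$$\alpha_k+L\rho_k\le\frac{h_{i-1}}4\quad(k\in K_i),\qquad\varepsilon_i\sum_{k\in K_i}\rho_k\alpha_k\ge i.\tag{4.1}$$
Then choose $h_i\in(0,h_{i-1}/2]$ with $h_i\sum_{k\in K_i}\rho_k\le1$. Let $M$ be the closed convex hull of the points
$$p^i=\big((-1)^i,\ \varepsilon_i,\ h_i\big),\qquad i\ge1.$$

Take $D=\{x:\operatorname{dist}(x,M)<3/2\}$. On $D$ both components of $f$ are smooth and $L$-Lipschitz, and their derivatives in $x_3$ are at least $L/8$. Their sublevel sets are intersections of $D$ with half-spaces. Thus the problem is a nondegenerate quasiconvex problem.

On $M+B_1(0)$ we have $3\le4+x_2\le6$. The first component is active for $x_3<0$ and the second for $x_3>0$. Hence, for $x\in M$,
$$f'(x,\alpha)=L(0,-\varphi,\psi),\qquad\frac18\le\psi\le\frac13,\qquad\varphi=\mathbb E\frac{(x_3+\alpha w_3)_+}{(4+x_2+\alpha w_2)^2}.$$
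Since $x_3\ge0$ on $M$,
$$\nu\alpha\le\varphi\le\frac{x_3+\alpha}9,\qquad\text{where }\nu=\frac{\mathbb E(w_3)_+}{36}\in\Big(0,\frac1{36}\Big].$$

Fix $i\ge2$ and $k\in K_i$. Write $y=x^{k+1}$ and $e=(y_2-\varepsilon_i)_+$. The bounds above and $x_3^k\le y_3+\|\Delta^k\|$ give
$$\frac1L(G^k,y-p^i)\ge\frac{y_3}8-\frac{h_i}3+\nu\alpha_k(\varepsilon_i-y_2)_+-\frac{(y_3+\alpha_k+\|\Delta^k\|)\,e}9.\tag{4.2}$$

The affine inequality $x_2-\varepsilon_i\le x_3/h_{i-1}$ holds at every $p^j$, and hence on $M$. Therefore $e\le\min\{1/4,\ y_3/h_{i-1}\}$, and (4.1) yields
$$(y_3+\alpha_k+L\rho_k)\,e\le y_3/2.$$
We also have
$$\frac{2L\rho_k\|\Delta^k\|e}9\le\|\Delta^k\|^2+\Big(\frac{L\rho_ke}9\Big)^2\le\|\Delta^k\|^2+2L\rho_k\cdot\frac{L\rho_ke}9.$$
Combining these with (4.2), and using $\frac18-\frac1{18}\ge\frac1{16}$, we obtain
$$\|\Delta^k\|^2+2\rho_k(G^k,y-p^i)\ge2L\rho_k\Big(\ell(y)-\frac{h_i}3\Big),\qquad\ell(x)=\frac{x_3}{16}+\nu\alpha_k(\varepsilon_i-x_2).\tag{4.3}$$

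Clearly $\ell(p^i)\ge0$, and $\ell(p^j)\ge\nu\alpha_k\varepsilon_i/2$ for $j>i$. For $j<i$, (4.1) gives $h_j\ge4\alpha_k$, so
$$\ell(p^j)\ge(1-\nu)\alpha_k/4\ge\nu\alpha_k\varepsilon_i/2.$$
Since $\ell$ and $d_i$ are affine, $\ell\ge\nu\alpha_k\varepsilon_id_i/4$ on $M$.

Substitute (4.3) in (1.1) with comparison point $p^i$, take expectations, and sum over $K_i$. By the choice of $h_i$,
$$\frac{L\nu\varepsilon_i}2\sum_{k\in K_i}\rho_k\alpha_k\,\mathbb E\,d_i(x^{k+1})\le\operatorname{diam}(M)^2+L+2\sum_{k=1}^\infty\rho_k^2v_k.$$
By (4.1), $\min_{k\in K_i}\mathbb E\,d_i(x^{k+1})\to0$. Lemma 3.1 completes the proof. □

R e m a r k 4.1. The function in Theorem 4.2 is regular and satisfies $0\notin\partial f(x)$ on $M$. The theorem applies to $\rho_k=\alpha_k=k^{-1/2}$, $m_k=k$, $\sigma=0$. Thus the conclusion of [6, Theorem 2.2] cannot be strengthened to convergence of the iterates, even with exact function values. By Corollary 2.1, the same scheme does converge for every convex function with $L\le1/\sqrt n$.

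## 5 The variance condition and the convergence criteria

**Proposition 5.1.** *Let $n\ge2$, $f(x)=Lx_2$ and $M=[-1,1]\times\{0\}^{n-1}$. Let the errors $\xi$ be independent $N(0,\sigma^2)$ variables. If iv) fails, then $x^k$ diverges almost surely.*

P r o o f. The number $x_1^{k+1}$ is the projection of $x_1^k-\eta_k$ onto $[-1,1]$, where $\eta_k=\rho_kg_1^k$. Here $g_1^k$ is an average of $m_k$ independent copies of
$$n\Big(Lu_2+\frac{\xi^+-\xi^-}{2\alpha_k}\Big)u_1,$$
with $u$ uniform on the sphere. This variable is symmetric and has variance
$$\frac{nL^2}{n+2}+\frac{n\sigma^2}{2\alpha_k^2}.$$
Its fourth moment is at most a constant depending only on $n$ times its squared variance.

The $\eta_k$ are independent. Hence the symmetric sums $Z_N=\eta_1+\dots+\eta_N$ satisfy $\mathbb EZ_N^4\le C_n(\mathbb EZ_N^2)^2$. Since iv) fails, $\mathbb EZ_N^2\to\infty$. The Paley–Zygmund inequality and Kolmogorov's zero-one law give $\limsup Z_N=+\infty$ and $\liminf Z_N=-\infty$ almost surely.

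If $x_1^k$ had a limit smaller than $1$, then $x_1^{k+1}\ge x_1^k-\eta_k$ for all large $k$. Summing would contradict $\liminf Z_N=-\infty$. A limit larger than $-1$ is excluded in the same way. □

**Theorem 5.1.** *Fix $n\ge3$, $L>0$ and $\sigma\ge0$. Let iii) hold, and suppose that either the batches $m_k$ are bounded or v) holds. Consider scheme (0.2) for all problems and oracles satisfying i) and ii).*

1) *The iterates converge almost surely for every convex problem if and only if*
$$\sum_k\frac{\rho_k^2}{m_k}\Big(1+\frac{\sigma^2}{\alpha_k^2}\Big)<\infty\qquad\text{and}\qquad\sup_k\ \alpha_k\sum_{j\le k}\rho_j<\infty.$$

2) *The iterates converge almost surely for every nondegenerate quasiconvex problem if and only if*
$$\sum_k\frac{\rho_k^2}{m_k}\Big(1+\frac{\sigma^2}{\alpha_k^2}\Big)<\infty\qquad\text{and}\qquad\sum_k\rho_k\alpha_k<\infty.$$

*Under these conditions, the limit is a minimizer in both cases.*

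P r o o f. The first condition in each pair is equivalent to iv). It is necessary by Proposition 5.1, whose example belongs to both classes. If the batches are bounded, it implies v). The remaining assertions are Theorems 2.1, 3.1, 4.1 and 4.2. □

R e m a r k 5.1. Suppose that iv) and v) hold. For $\rho_k=\kappa k^{-a}$ and $\alpha_k=k^{-b}$, with $0<a<1$ and $b>0$, the convex criterion is $a+b\ge1$ and the quasiconvex criterion is $a+b>1$. For $\rho_k=1/k$, they are $\alpha_k=O(1/\ln k)$ and $\sum\alpha_k/k<\infty$, respectively.

R e m a r k 5.2. For bounded batches and $n\ge3$, Theorem 5.1 settles every schedule satisfying iii). For growing batches, we have not determined whether v) can be omitted from Theorem 2.1. In particular, Corollary 2.1 makes no claim for $\kappa>1/(\sqrt nL)$.
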